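# Combining the Two Bounds in Balanced Vehicle Routing: Polyhedral and Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Balanced Vehicle Routing Problem, each of exactly $m$ vehicles serves between $L$ and $U$ customers, where we take $2\le L<U$. This paper asks how much of the problem is determined by the two relaxations that keep only one bound. We show that the balanced polytope is the intersection of the two relaxed polytopes if and only if one bound is redundant. For metric costs, the balanced optimum $z$ and the optima $z_U$ and $z_L$ under a single bound satisfy
$$z\le z_U+\tfrac{U}{L+U}(z_L+\Delta),$$
where $\Delta$ is the cost of the longest round trip from the depot to one customer. For each rational value of $U/L$, and in the limit where $\Delta$ is negligible, this inequality and $z\ge\max\{z_U,z_L\}$ describe exactly the possible triples $(z_U,z_L,z)$. Finally, for symmetric metric costs, the worst-case error of optimizing over the intersection of the two polytopes is exactly $\lfloor (m-1)/2\rfloor\Delta$.

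Keywords: routing, balanced, polyhedral study, worst-case analysis.

## 1. Introduction

The unit-demand Capacitated Vehicle Routing Problem (CVRP) asks for a cheapest set of routes from a depot that serve all customers, with at most $U$ customers per route. The Balanced Vehicle Routing Problem (BVRP) also requires at least $L$ customers per route, so that the work is shared evenly. We consider the version with a fixed number of vehicles.

The polyhedral theory of the BVRP has largely been built one bound at a time. The upper bound gives the capacity and multistar inequalities [2, 11]. The lower bound gives the reverse multistar inequalities and their rounded versions [7, 8]. Bektaş, Gouveia, Martínez-Sykora and Salazar-González [3] began the facial study of the BVRP polytope. They lifted these families and showed that the lifted upper-bound and lower-bound families coincide. Even after lifting, each of these inequalities needs only one bound for its validity. Of the families in [3], only the strengthened combs can draw on both.

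This suggests asking whether the two bounds can be treated separately. If both one-bound polytopes were completely known, would the BVRP polytope be known? If each bound is cheap to impose alone, is it cheap to impose both? We are not aware of earlier work on either question.

The closest work concerns clustering. Gupta, Grover and Dabas [9] merge a lower-bounded and an upper-bounded solution, but the result may exceed the upper bound by a factor of two. For assignments without costs, separate feasibility of two bounds implies joint feasibility. This is the classical linking property [6, 13], and we use it for a first estimate. In routing, [5] gives approximation algorithms for a load-balanced CVRP, [4] compares min-max and min-sum objectives in the worst case, and [12] surveys workload equity. Our repair procedures use the tour partitioning idea of [1, 10].

We make three contributions.

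1. We determine all parameters with $2\le L<U$ for which the BVRP polytope is the intersection of the one-bound polytopes (Theorem 3.1).
2. For metric costs, we prove the inequality in the abstract by constructing a solution that violates neither bound (Theorem 4.5). We also show that, for a given ratio $U/L$, no further relation among the three optima holds asymptotically (Theorem 4.6).
3. For symmetric metric costs, we find the exact worst-case additive gap left by all inequalities that use only one bound (Theorem 4.8).

Section 2 sets out the notation. Section 3 compares the polytopes, and Section 4 compares the optimal values. Section 5 concludes. The two longer constructions are in the appendices.

## 2. Problem description

Consider the complete graph on a depot $0$ and $N$ customers. A *route* leaves the depot, visits one or more customers and returns. Its *size* is its number of customers. A *plan* consists of exactly $m$ routes that together visit each customer once. A plan is

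- *upper-feasible* if all sizes are at most $U$;
- *lower-feasible* if all sizes are at least $L$;
- *balanced* if it is both.

The integers $L$ and $U$ are written $\underline Q$ and $\overline Q$ in [3]. We assume throughout that $2\le L<U$ and $mL\le N\le mU$. Put
$$w=U-L,\qquad p=N-mL,\qquad q=mU-N,\qquad a=\lceil p/w\rceil,\qquad b=\lceil q/w\rceil .$$
Since $p+q=mw$, we have $0\le a,b\le m$ and
$$a+b=\begin{cases}m&\text{if $w$ divides $p$,}\\ m+1&\text{otherwise.}\end{cases}\tag{2.1}$$

The largest possible size in a lower-feasible plan is $L+p$. The smallest possible size in an upper-feasible plan is $\max\{1,U-q\}$. Hence the upper bound is redundant exactly when $p\le w$, and the lower bound is redundant exactly when $q\le w$.

We identify a plan with the vector counting how often it uses each undirected edge. A route of size one uses its depot edge twice, and balanced plans are 0–1 vectors. Let $P_U$, $P_L$ and $P$ be the convex hulls of the upper-feasible, lower-feasible and balanced plans. An inequality is *one-sided* if it is valid for $P_U$ or for $P_L$.

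Given travel costs $c$, let $z_U$, $z_L$ and $z$ be the minimum costs of the three kinds of plan. For symmetric costs, let $z_\cap$ be the minimum cost over $P_U\cap P_L$. This is the best lower bound obtainable from one-sided inequalities, and
$$\max\{z_U,z_L\}\le z_\cap\le z. \tag{2.2}$$

Costs are *metric* if they are nonnegative and satisfy the triangle inequality, with $c_{vv}=0$. Skipping customers or joining two routes into one then never increases the cost. We write $r_v=c_{0v}+c_{v0}$ and $\Delta=\max_v r_v$. Symmetry of the costs is assumed only where stated.

## 3. Polyhedral Analysis

**Theorem 3.1.** *$P=P_U\cap P_L$ if and only if $\min\{p,q\}\le w$, that is, if and only if one of the two bounds is redundant.*

Proof: Clearly $P\subseteq P_U\cap P_L$. If a bound is redundant, then $P$ equals $P_U$ or $P_L$, and equality follows.

Suppose that $p,q\ge w+1$. Then $m\ge3$, because $p+q=mw$. Choose disjoint sequences of customers $X$, $Y$ and $Z$, of lengths $L-1$, $U-2$ and $2$, and two more customers $f$ and $g$. The set $R$ of the other $N-L-U-1$ customers satisfies
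$$|R|=(m-2)L+(p-w-1),\qquad |R|+2=(m-2)U-(q-w-1).$$
So there are $m-2$ routes $\mathcal R$ serving $R$, and $m-2$ routes $\mathcal R^+$ serving $R\cup Z$, all with sizes in $[L,U]$. Choose $\mathcal R^+$ so that the two customers of $Z$ are consecutive. Consider the following four plans.

| Plan | First route | Second route | Other routes | First two sizes |
|---|---|---|---|---|
| $A^1$ | $X$ | $fYg$ | $\mathcal R^+$ | $L-1,\ U$ |
| $A^2$ | $fXg$ | $YZ$ | $\mathcal R$ | $L+1,\ U$ |
| $B^1$ | $Xg$ | $fYZ$ | $\mathcal R$ | $L,\ U+1$ |
| $B^2$ | $fX$ | $Yg$ | $\mathcal R^+$ | $L,\ U-1$ |

The plans $A^1,A^2$ are upper-feasible, the plans $B^1,B^2$ are lower-feasible, and $A^1+A^2=B^1+B^2$. Hence $x=(A^1+A^2)/2$ lies in $P_U\cap P_L$.

Assume that $x$ is a convex combination of balanced plans. Each of them uses all edges with $x_e=1$ and no edge with $x_e=0$. In particular, it uses $(0,f)$, $(0,g)$ and the edges along $X$, $Y$ and $Z$.

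Let $e_1$ join $f$ to the first customer of $Y$. Let $e_2$ and $e_3$ join the last customer of $Y$ to $g$ and to the first customer of $Z$, respectively. No plan in the combination uses two of these three edges:

- With $e_1$ and $e_2$, the customers of $X$ are joined to no other customer, so there is a route of size $L-1$.
- With $e_1$ and $e_3$, one route contains the $U+1$ customers of $fYZ$.
- With $e_2$ and $e_3$, the last customer of $Y$ has degree three if $U\ge4$. If $U=3$, one route contains the four customers of $g$, $Y$ and $Z$.

Thus $x_{e_1}+x_{e_2}+x_{e_3}\le1$. But each term equals $1/2$, so $x\notin P$. □

**Corollary 3.2.** *If $L\ge3$ and neither bound is redundant, then $P$ has a facet that no one-sided inequality induces.*

Proof: Under these assumptions, Theorem 3.1 of [3] states that $\dim P=\binom{N+1}{2}-(N+1)$. The affine hull of $P$ is therefore given by the $N+1$ degree equations, and it contains the point $x$ above. So there is a facet all of whose inducing inequalities are violated by $x$, whereas $x$ satisfies every one-sided inequality. □

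## 4. Repair Algorithms and Worst-Case Analysis

All costs in this section are metric. We first show how to obtain a balanced plan from an upper-feasible plan $A$ and a lower-feasible plan $B$. We then show that the resulting guarantees are sharp.

### 4.1. Repair algorithms

The classical linking argument gives a first bound.

**Proposition 4.1.** *For metric costs, $z\le z_U+z_L$.*

Proof: Let $A$ and $B$ be optimal, with routes $A_1,\dots,A_m$ and $B_1,\dots,B_m$. Give vehicle $i$ the customers of $A_i$. While some vehicle $i$ has fewer than $L$ customers, transfer to it a customer of $B_i$ that it does not have. No customer moves twice, and no load exceeds $U$. The process therefore ends with all loads in $[L,U]$. Vehicle $i$ follows $A_i$ and then $B_i$, stopping once at each of its own customers. □

To improve on this, we repair $A$ and $B$ separately. The repair of $A$ will be charged to the routes of $A$ that stay nearest the depot. The repair of $B$ will be charged to the routes *of $A$* that go farthest. These two groups share at most one route.

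Both repairs use the following form of tour partitioning [1, 10].

**Lemma 4.2.** *Take some routes, serving a customer set $W$. List their customers route by route, and append any number of copies of the depot. Suppose the list has $s=s_1+\dots+s_k$ entries, where the $s_i$ are positive integers. Then the entries can be divided into $k$ routes with $s_1,\dots,s_k$ entries, at an additional cost of at most*
$$\min\Big\{\frac ks\sum_{v\in W}r_v,\ (k-1)\Delta\Big\}.$$

Proof: The given routes form a closed walk through the list. Regard the list as cyclic, choose a starting position, and cut it into consecutive pieces of the given lengths. At the first entry $v$ of each piece, insert the detour $v\to0\to v$, of cost $r_v$. Splitting the walk at these depot visits and taking shortcuts gives one route per piece.

For a uniformly random starting position, each entry begins a piece with probability $k/s$. Since $r_0=0$, some position attains the first bound. If we start at the head of the list, the first detour is unnecessary, which gives the second bound. □

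Let $\rho_i$ be the largest value of $r_v$ on route $A_i$. Number the routes of $A$ so that $\rho_1\le\dots\le\rho_m$. By the triangle inequality,
$$\rho_1+\dots+\rho_m\le c(A).\tag{4.1}$$

**Lemma 4.3.** *If $A$ is not balanced, there is a balanced plan of cost at most*
$$c(A)+\min\Big\{\frac UL\sum_{i\le b}\rho_i,\ (b-1)\Delta\Big\}.$$

Proof: Let $n_i$ be the size of $A_i$. Put $d_i=\max\{0,L-n_i\}$ and $e_i=\max\{0,n_i-L\}$. Then $\sum_i d_i>0$ and $\sum_i e_i-\sum_i d_i=p\ge0$. Let $k$ be the least index with
$$e_1+\dots+e_k\ge d_1+\dots+d_m .$$
Then $e_k>0$, so $d_k=0$. Let $D=\{i>k: d_i>0\}$ and $I=\{1,\dots,k-1\}\cup D$. The set $I$ contains every index with $d_i>0$, so the minimality of $k$ gives $\sum_{i\in I}(n_i-L)<0$. Consequently
$$q=\sum_{i=1}^m(U-n_i)\ge\sum_{i\in I}(U-n_i)>|I|\,w,$$
and hence $k+|D|=|I|+1\le b$.

Put $s=n_1+\dots+n_k$. By the choice of $k$, the number $s-\sum_{i\in D}d_i$ is at least $kL$. It is also at most $kU$. We can therefore apply Lemma 4.2 to $A_1,\dots,A_k$, with $k$ pieces of sizes in $[L,U]$ and one piece of size $d_i$ for each $i\in D$. Joining each of the latter pieces to its route $A_i$ gives a balanced plan.

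There are at most $b$ pieces, so the additional cost is at most $(b-1)\Delta$. It is also at most
$$\frac bs\sum_{i\le k}n_i\rho_i\le\frac UL\cdot\frac bk\sum_{i\le k}\rho_i\le\frac UL\sum_{i\le b}\rho_i .$$
Here the first step uses $s\ge kL$, and the second uses $k\le b$ and the ordering of the $\rho_i$. □

**Lemma 4.4.** *If $B$ is not balanced, there is a balanced plan of cost at most*
$$c(B)+\min\Big\{\sum_{i>m-a}\rho_i,\ (a-1)\Delta\Big\}.$$

Proof: Order the routes of $B$ by decreasing size. Let $k\ge1$ be least such that the set $W$ of customers on the first $k$ routes satisfies $|W|\le kU$. This index exists because $N\le mU$, and $k\ge2$ because $B$ is not balanced. The $k$th route has size at most $U$, so all later routes have sizes in $[L,U]$.

The first $k-1$ routes have more than $(k-1)U$ customers. It follows that $p>(k-1)w$, so $k\le a$. It also follows that $|W|>(k-1)U+L$, so $kU-|W|<w$.

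Apply Lemma 4.2 to the first $k$ routes, with $kU-|W|$ copies of the depot and $k$ pieces of length $U$. Each piece has between $L$ and $U$ customers, so the resulting plan is balanced. The additional cost is at most $(a-1)\Delta$, and also at most
$$\frac1U\sum_{v\in W}r_v\le\sum_{i=1}^m\frac{|W\cap A_i|}{U}\,\rho_i .$$
The coefficients on the right lie in $[0,1]$ and sum to at most $a$. The right-hand side is thus at most the sum of the $a$ largest $\rho_i$. □

**Theorem 4.5.** *Let the costs be metric. From any upper-feasible plan $A$ and lower-feasible plan $B$, one can construct in polynomial time a balanced plan of cost at most $c(A)+\frac{U}{L+U}(c(B)+\Delta)$. In particular,*
$$z\le z_U+\frac{U}{L+U}\,(z_L+\Delta).\tag{4.2}$$
*The term $\Delta$ can be omitted if $U-L$ divides $N-mL$, and hence whenever $U=L+1$.*

Proof: Repair each plan that is not already balanced, trying all starting positions in Lemma 4.2. The cost $C$ of the cheaper result satisfies
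$$C\le c(A)+\frac UL\sum_{i\le b}\rho_i,\qquad C\le c(B)+\sum_{i>m-a}\rho_i .$$
By (2.1), the two sums share at most one index, and they share none if $w$ divides $p$. Multiply the inequalities by $L$ and $U$, respectively, and add them. By (4.1),
$$(L+U)\,C\le L\,c(A)+U\,c(B)+U\,(c(A)+\Delta),$$
where $\Delta$ accounts for the shared index, if any. □

### 4.2. The possible triples of optimal values

The next theorem shows that (4.2) is asymptotically the only nontrivial relation among the three optima.

**Theorem 4.6.** *Fix a rational $\gamma>1$ and real numbers $\zeta_U,\zeta_L,\zeta$. There is a sequence of metric instances with $U/L=\gamma$, $\Delta\to0$ and $(z_U,z_L,z)\to(\zeta_U,\zeta_L,\zeta)$ if and only if*
$$\max\{\zeta_U,\zeta_L\}\le\zeta\le\zeta_U+\frac{\gamma}{1+\gamma}\,\zeta_L.\tag{4.3}$$
*The instances can be chosen symmetric. The parameters $m$, $N$, $L$ and $U$ may grow along the sequence.*

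The proof is in Appendix A. It combines many small clusters of customers, which make the lower bound expensive, with one distant cluster, which makes the upper bound expensive.

Taking $\zeta_U=\zeta_L$ shows that the asymptotic worst-case value of $z/\max\{z_U,z_L\}$, for a given ratio $U/L$, is exactly
$$2-\frac{L}{L+U}.$$
This tends to $3/2$ as $U/L\to1$. It tends to $2$ as $U/L\to\infty$, so neither coefficient in Proposition 4.1 can be replaced by a smaller constant.

### 4.3. The gap left by one-sided inequalities

All our examples are *star instances*. The customers are grouped into clusters, except for some *free* customers located at the depot. Each cluster sits at its own leaf of a star centred at the depot, and costs are distances in the star.

The *visit graph* of a plan is the bipartite graph joining each route to the clusters it visits. Each edge is weighted by the round-trip cost of its cluster. We use two immediate facts.

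- A plan costs at least the weight of its visit graph. Equality holds if each route serves its customers in each cluster consecutively.
- Every component of the visit graph contains a route. Its routes serve exactly its clusters, together with some free customers.

The *classes* of a star instance are the clusters, the set of free customers, and $\{0\}$.

**Lemma 4.7.** *In a star instance, suppose that an upper-feasible plan $A$ and a lower-feasible plan $B$ use the same number of edges inside each class and between each pair of classes. Then $z_\cap\le c(A)$.*

Proof: Average each plan over all permutations of the customers that preserve the classes. The edge sets in the statement are the orbits of this group, so the two averages coincide. The common vector lies in $P_U\cap P_L$ and has cost $c(A)$. □

For example, take $m=3$, $L=12$ and $U=16$. There are clusters $X$, $Y$ and $H$ with 9, 8 and 23 customers, each with round-trip cost 1, and two free customers $f$ and $g$. Writing $H_j$ for $j$ customers of $H$, the plans
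$$A=\{Xf,\ H_7\,gY,\ H_{16}\},\qquad B=\{XfY,\ H_{11}\,g,\ H_{12}\}$$
satisfy Lemma 4.7, so $z_\cap\le4$. A component of a visit graph that avoids $H$ has at most 11 customers, or between 17 and 19. This is impossible in a balanced plan. The visit graph of a balanced plan is therefore connected on six nodes, and $z\ge5$.

For general parameters, put $\kappa=\max\{0,\min\{a,b\}-1\}$. Note that $\kappa=0$ is exactly the condition in Theorem 3.1.

**Theorem 4.8.** *For symmetric metric costs,*
$$z-z_\cap\le z-\max\{z_U,z_L\}\le\kappa\Delta.$$
*For every $m$ and every rational $\pi\in(0,m)$, there is a star instance with $p/w=\pi$ and $\Delta=1$ in which both inequalities are equalities. In particular, the largest possible value of $(z-z_\cap)/\Delta$ with $m$ vehicles is $\lfloor(m-1)/2\rfloor$.*

The proof is in Appendix B. Thus, in this additive worst case, knowing both polytopes completely is no better than knowing the two numbers $z_U$ and $z_L$.

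## 5. Conclusions

Whenever neither bound of the BVRP is redundant, one-sided inequalities fail to describe its polytope. With symmetric metric costs they can leave a gap of $\lfloor(m-1)/2\rfloor$ round trips, and no more. This gives a reason to look for cutting planes that use both bounds. For metric costs, the two one-bound optima nevertheless control the balanced optimum through (4.2), which is asymptotically sharp for every ratio $U/L$.

Two points are not settled here. We do not know whether $\Delta$ can always be removed from (4.2). We have also determined only the additive worst case for $z_\cap$. For symmetric metric costs, our results place the supremum of $z/z_\cap$ between $5/4$ and $2$.

## Appendix A. Proof of Theorem 4.6

Necessity follows from (4.2) and $z\ge\max\{z_U,z_L\}$.

**Reduction.** A triple satisfying (4.3) can be written as
$$\sigma_1(1,1+\gamma,1+\gamma)+\sigma_2(1,0,1)+\sigma_3(1,1,1),$$
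with the nonnegative coefficients
$$\sigma_1=\frac{\zeta-\zeta_U}{\gamma},\qquad \sigma_2=\zeta-\zeta_L,\qquad \sigma_3=\frac{1+\gamma}{\gamma}\Big(\zeta_U+\frac{\gamma}{1+\gamma}\zeta_L-\zeta\Big).$$
Every plan has $N+m$ edges, counted with multiplicity. Adding $\sigma_3/(N+m)$ to every edge cost therefore adds $\sigma_3$ to all three optima. It preserves the triangle inequality and changes $\Delta$ by $o(1)$, since $N\to\infty$ in the instances below.

The set of attainable limits is closed and invariant under positive scaling. It is thus enough to attain
$$(1+\sigma,\ 1+\gamma,\ 1+\gamma+\sigma)\quad\text{for each }\sigma>0.$$

**The instance.** Write $\gamma=u/l$ with positive integers $u>l$. For a large integer $K$, set
$$n=lK^2,\quad m=uK^2,\quad t=2mn,\quad L=lt,\quad U=ut,\quad M=\sigma n/K\ge1 .$$
Consider the star instance with

- $n$ near clusters, each with $U-m$ customers and round-trip cost 1;
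- one far cluster, with $KU$ customers and round-trip cost $M$;
- $e=m-n-K$ free customers, where $0\le e<m$.

Since $nU=mL$, we have $p=KU-mn+e$, and so $0\le p\le KU$.

**Plans satisfying one bound.** Use one route for each near cluster, $K$ routes of size $U$ for the far cluster, and one route for each free customer. This plan is upper-feasible. It is optimal, because the far cluster needs $K$ routes. Hence
$$z_U=n+KM=(1+\sigma)n.$$

For a lower-feasible plan, serve the far cluster by one route. There remain $mL-mn+e\ge(m-1)L$ customers. List them class by class and cut the list into $m-1$ routes of size at least $L$. These routes make at most $n+m-2$ visits to near clusters, so
$$z_L\le m+n+M.$$

**Lower bounds.** Take any lower-feasible plan and a component of its visit graph that avoids the far cluster. Suppose the component has $j\ge1$ routes and $i$ near clusters, and serves $d<m$ free customers. Then
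$$i(U-m)+d\ge jL.$$
Since $d<L$, we have $i\ge1$, and so $iU-jL\ge im-d>0$. As $iU-jL$ is a multiple of $t$, it is at least $t$. The number of customers in the component therefore exceeds $jL$ by at least $t-mn=t/2$.

These excesses, taken over all components, are nonnegative and sum to $p\le Kut$. Hence at most $2Ku$ components avoid the far cluster. The visit graph has $m+n+1$ nodes, so it has at least $m+n-2Ku$ edges, each of weight at least 1. If the plan is balanced, at least $K$ of these edges have weight $M$. Thus
$$z_L\ge m+n-2Ku,\qquad z\ge m+n-2Ku+K(M-1).$$

Divide all costs by $n$ and let $K\to\infty$. Then $\Delta=\sigma/K\to0$, $z_U=1+\sigma$, $z_L\to1+\gamma$ and $\liminf z\ge1+\gamma+\sigma$. Inequality (4.2) gives $\limsup z\le1+\gamma+\sigma$. □

## Appendix B. Proof of Theorem 4.8

**Upper bound.** Take optimal plans $A$ and $B$. If either is balanced, then $z=\max\{z_U,z_L\}$. Otherwise, Lemmas 4.3 and 4.4 give
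$$z\le\min\{z_U+(b-1)\Delta,\ z_L+(a-1)\Delta\}\le\max\{z_U,z_L\}+\kappa\Delta.$$
With (2.2), this proves the inequalities. By (2.1), $\kappa\le\lfloor(m-1)/2\rfloor$, with equality when $p/w=m/2$.

It remains to construct an instance with $\Delta=1$ and $z-z_\cap\ge\kappa$. We may assume that $k=\kappa\ge1$. Then $k<\pi$ and $k<m-\pi$, so $m>2k$.

**The instance.** Put $h=k^2+k+2m$. Choose $w$ so that $p=\pi w$ and $q=(m-\pi)w$ are integers satisfying
$$p-kw\ge kh,\qquad q-kw\ge kh.\tag{B.1}$$
For a large integer $T$, let $L=T^{k^2+1}$, $U=L+w$ and $N=mL+p$.

There is a cluster $C_{ij}$ with $s_{ij}$ customers for each $(i,j)\in\{0,\dots,k\}^2\setminus\{(0,0)\}$. For $1\le i,j\le k$, the sizes are
$$s_{ij}=T^{(i-1)k+j},\qquad s_{i0}=L-h-1-\sum_{j'=1}^ks_{ij'},\qquad s_{0j}=U+1-\sum_{i'=1}^ks_{i'j}.$$
For large $T$, all these sizes lie in $[1,L-4]$. For $i\ge1$, *row $i$* consists of $C_{i0},\dots,C_{ik}$ and has $L-h-1$ customers. For $j\ge1$, *column $j$* consists of $C_{0j},\dots,C_{kj}$ and has $U+1$ customers.

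There are also $h$ free customers. All remaining customers form one more cluster $H$. Every cluster has round-trip cost 1.

**A cheap point of $P_U\cap P_L$.** We define two plans.

- Plan $A$ has one route for each row, one route through $H$ and $C_{0j}$ for each $j\ge1$, and $m-2k$ routes through $H$ alone.
- Plan $B$ has one route for each column, one route through $H$ and $C_{i0}$ for each $i\ge1$, and $m-2k$ routes through $H$ alone.

On every route, put one free customer at each end and one between consecutive clusters. Each plan makes $k^2+k+m$ cluster visits, so it uses exactly $h$ free customers.

The row routes of $A$ have size $L-h+k+1\le U$. The column routes of $B$ have size $U+k+3\ge L$. The other $m-k$ routes must serve
$$(m-k)L+p+k(h-k-1)\quad\text{and}\quad(m-k)L+p-kw-k(k+3)$$
customers in $A$ and $B$, respectively. By (B.1) and $h\ge k+3$, both numbers lie between $(m-k)L$ and $(m-k)U=(m-k)L+p+q-kw$.

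Each of these $m-k$ routes has at most $L-1$ customers outside $H$. We can therefore distribute $H$ so that each of them has size in $[L,U]$ and visits $H$. Then $A$ is upper-feasible and $B$ is lower-feasible.

Both plans visit $H$ exactly $m-k$ times and every other cluster once. A cluster $C$ visited $v$ times has $|C|-v$ internal edges and $2v$ edges to free customers. The only other edges are the $2m$ edges between the depot and the free customers. Lemma 4.7 gives
$$z_\cap\le k^2+k+m.\tag{B.2}$$

**Balanced plans have connected visit graphs.** Suppose that a balanced plan has a component avoiding $H$, with $\nu\ge1$ routes and $d\le h$ free customers. Let $\xi_{ij}\in\{0,1\}$ indicate whether $C_{ij}$ belongs to it. Put $\alpha=\sum_{i\ge1}\xi_{i0}$ and $\beta=\sum_{j\ge1}\xi_{0j}$. The number of customers in the component is
$$\alpha(L-h-1)+\beta(U+1)+\sum_{i,j\ge1}(\xi_{ij}-\xi_{i0}-\xi_{0j})s_{ij}+d,\tag{B.3}$$
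and it lies in $[\nu L,\nu U]$. Hence
$$(\alpha+\beta-\nu)\,T^{k^2+1}+\sum_{i,j\ge1}(\xi_{ij}-\xi_{i0}-\xi_{0j})\,T^{(i-1)k+j}$$
is bounded in absolute value by a constant independent of $T$. This expression is one of finitely many polynomials in $T$, all without constant term. For large $T$, it must therefore be the zero polynomial.

It follows that $\nu=\alpha+\beta$, and that $\xi_{i0}+\xi_{0j}=\xi_{ij}\le1$ for all $i,j\ge1$. So $\alpha=0$ or $\beta=0$. If $\beta=0$, then (B.3) is at most $\nu(L-h-1)+h<\nu L$. If $\alpha=0$, it is at least $\nu(U+1)>\nu U$. Both cases are impossible.

The visit graph of a balanced plan is thus connected on $m+(k+1)^2$ nodes, so $z\ge k^2+2k+m$. Together with (B.2), this gives $z-z_\cap\ge k$. □
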